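# Information Loss and Recovery for Mixed Fractional Vasicek Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed fractional Vasicek model is driven by the sum of a Brownian motion and an independent fractional Brownian motion. For $H>1/2$, its maximum likelihood estimators have the same limit laws as if the Brownian term were absent. This paper asks how much Fisher information about the level parameter the Brownian term destroys on a finite horizon, and whether further observation restores it. For $H\le 3/4$, $H\ne1/2$, we prove that the loss increases strictly with the horizon. For $H>3/4$, it rises to a single peak and then decreases strictly to zero. The proofs use two exact representations of the quadratic variation of the fundamental martingale: through the range of a stable process when $H<1/2$, and through a positive Hankel series when $H>1/2$.

## 1. Introduction

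The Vasicek process is the basic Gaussian model of mean reversion. When the data show memory, its driving Brownian motion $W$ is often replaced by a fractional Brownian motion (fBm) $B^H$, or by the sum of the two. The second choice gives the mixed fractional Vasicek model
$$
dX_t=(\alpha-\beta X_t)\,dt+d\xi_t,\qquad X_0=0,\qquad \xi=W+B^H, \tag{1}
$$
where $\alpha\in\mathbb R$, $\beta>0$, and the Hurst parameter $H\in(0,1)\setminus\{1/2\}$ is known.

Cheridito [6] proved that $\xi$ is a semimartingale exactly when $H>3/4$. Cai, Chigansky and Kleptsyna [4] constructed its fundamental martingale $M$. For $\alpha=0$, Chigansky and Kleptsyna [7] proved asymptotic normality of the maximum likelihood estimator (MLE) of $\beta$, and they found the growth rate of $\langle M\rangle$. Cai, Huang and Xiao [5] treated both drift parameters. Their Remark 1 notes that for $H>1/2$ the limit laws agree with those of the model driven by $B^H$ alone. Drift estimation under a sum of two fBms is studied in [14].

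These results describe $\langle M\rangle_T$ to leading order as $T\to\infty$. At that order, and for $H>1/2$, the Brownian term costs nothing. On every finite horizon, however, it destroys some information about $\alpha$. *Does this loss keep accumulating, or can further observation recover it?* We have not found this question in the literature, and we answer it for every $H\neq1/2$.

- For $H<3/4$, the loss increases strictly to infinity.
- For $H=3/4$, it increases strictly to $32/(9\pi)$.
- For $H>3/4$, it has a single peak and then decreases strictly to zero.

The limits come from a short spectral computation. The main work is to control the loss at every finite horizon.

Several tools have antecedents. Fourati [9] connected the range of a killed Lévy process with Krein strings. Our cutting of paths at their extrema is in the spirit of Hammersley and Welsh [11]. The Hankel series is a continuous-time counterpart of the formulas in [1, 12], which Cai [3] recently used for second-order asymptotics of partial autocorrelations. Related factorizations appear in [8, 16]. The final sign-change argument is the variation-diminishing principle of [13].

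Section 2 collects the facts we need about the two models. Section 3 states the results and Section 4 proves them. Technical lemmas are in the Appendix. We write $\hat\phi(z)=\int e^{-zs}\phi(s)\,ds$, and $\sim$ means that the ratio tends to one.

## 2. Preliminaries

**Definition 2.1.** The mixed fBm is $\xi=W+B^H$, where $W$ is a standard Brownian motion and $B^H$ is an independent centered Gaussian process with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

Put $c_H=\Gamma(2H+1)\sin\pi H$. For step functions $\phi$,
$$
\mathbf E\Big(\int\phi\,d\xi\Big)^2=\frac1{2\pi}\int_{\mathbb R}f(\lambda)|\hat\phi(i\lambda)|^2d\lambda,\qquad f(\lambda)=1+c_H|\lambda|^{1-2H}. \tag{2}
$$
Let $\mathcal D_t$ be the space of $\phi\in L^2(0,t)$ for which the right side is finite. Both $C_c^\infty(0,t)$ and the step functions are dense in $\mathcal D_t$, as one sees by shrinking the support, mollifying and discretizing.

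For $H>1/2$, the function $f-1$ is the Fourier transform of $k(s)=H(2H-1)|s|^{2H-2}$, and we set $K_t\phi(s)=\int_0^tk(s-u)\phi(u)\,du$.

Let $M_t=\mathbf E(W_t\mid\mathcal F_t^\xi)$ and $m(t)=\langle M\rangle_t$.

**Lemma 2.2** ([4], Theorem 2.4, Remark 2.5 and Corollary 2.9). *There is a kernel $g$ such that*
$$
M_t=\int_0^tg(s,t)\,d\xi_s,\qquad m(t)=\int_0^tg(s,t)\,ds,\qquad m'(t)>0\quad(t>0).
$$
*For $H>1/2$, $g(\cdot,t)$ is the unique continuous solution of $g+K_tg=1$ on $[0,t]$, and $m'(t)=g(t,t)^2$. For every $H$, the processes*
$$
Z_t=\int_0^tg(s,t)\,dX_s,\qquad Q_t=\frac{d}{dm(t)}\int_0^tg(s,t)X_s\,ds
$$
*satisfy $dZ_t=(\alpha-\beta Q_t)\,dm(t)+dM_t$, and $Z$ generates the same filtration as $X$.*

As in [5], the log-likelihood is
$$
\int_0^T(\alpha-\beta Q_t)\,dZ_t-\frac12\int_0^T(\alpha-\beta Q_t)^2dm(t). \tag{3}
$$
When $\beta$ is known, the MLE satisfies $\tilde\alpha_T-\alpha=M_T/m(T)$. Thus $m(T)=1/\operatorname{Var}\tilde\alpha_T$ is the Fisher information about $\alpha$. Since $M_t$ is an orthogonal projection of $W_t$,
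$$
m(t)=\max_{\phi\in\mathcal D_t}\Big\{2\int_0^t\phi\,ds-\mathbf E\Big(\int_0^t\phi\,d\xi\Big)^2\Big\}, \tag{4}
$$
and the unique maximizer is $g(\cdot,t)$.

For the pure fractional model, in which $B^H$ replaces $\xi$ in (1), the corresponding objects are explicit. Put
$$
\kappa_H=2H\,\Gamma(\tfrac32-H)\Gamma(H+\tfrac12),\qquad
v_H=\frac{2H\,\Gamma(H+\frac12)\Gamma(3-2H)}{\Gamma(\frac32-H)},\qquad
\ell_H=\frac{\Gamma(2-2H)^2}{\kappa_H^2\,\Gamma(4-4H)}.
$$

**Lemma 2.3** ([15]). *The kernel $g_H(s,t)=\kappa_H^{-1}(s(t-s))^{1/2-H}$ satisfies $\mathbf E\big(B_u^H\int_0^tg_H(s,t)\,dB_s^H\big)=u$ for $0\le u\le t$.*

The information about $\alpha$ in the pure model is therefore
$$
m_H(t)=\int_0^tg_H(s,t)\,ds=t^{2-2H}/v_H.
$$
Note also that $\int_0^1g_H(s,1)^2ds=\ell_H$.

**Definition 2.4.** The *information loss* and the *effective Hurst index* are
$$
L(t)=m_H(t)-m(t),\qquad H_e(t)=\frac12-\frac{t\,m''(t)}{2m'(t)}. \tag{5}
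$$

The function $m$ is smooth on $(0,\infty)$ by Lemma 5.1. Replacing $m$ by $m_H$ in the second formula gives the constant $H$. So $H_e(t)$ is the Hurst index indicated by the rate at which information arrives at time $t$.

## 3. Information and its finite-horizon behavior

### 3.1. Representations of the quadratic variation

For $H<1/2$, take an auxiliary probability space with measure $\mathbf P^*$. On it let $Y$ be the symmetric stable process with
$$
\mathbf E^*e^{i\lambda Y_u}=\exp(-uc_H|\lambda|^{1-2H}),
$$
and let $\zeta$ be an independent standard exponential variable. Put
$$
\overline Y=\sup_{u\le\zeta}Y_u,\qquad \underline Y=\inf_{u\le\zeta}Y_u,\qquad R=\overline Y-\underline Y.
$$

**Theorem 3.1.** *Let $H<1/2$. For every $t>0$ and almost every $s\in(0,t)$,*
$$
g(s,t)=\mathbf P^*(-\underline Y<s<t-\overline Y),\qquad m'(t)=\mathbf P^*(R\le t),\qquad Q_t=\mathbf E^*\big(X_{t-\overline Y}\mid R\le t\big). \tag{6}
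$$
*Moreover, there is a random variable $\Theta$ with values in $(0,\infty)$ such that*
$$
\tfrac12-H_e(t)=(\tfrac12-H)\,\mathbf E\exp(-t^{1-2H}\Theta),\qquad t>0. \tag{7}
$$

For $H>1/2$, put $d=H-1/2$ and define, for $x>0$,
$$
w(x)=\frac{\sin\pi d}{\pi(y^2+2y\cos\pi d+1)}\exp\Big(\frac2\pi\int_0^\infty\frac{\log(y+u^{-2d})}{1+u^2}\,du\Big),\qquad y=\frac{x^{2d}}{c_H}. \tag{8}
$$
Then set
$$
a_n(t)=\int_{(0,\infty)^n}\frac{\prod_{j=1}^nw(x_j)e^{-tx_j}}{\prod_{j=1}^{n-1}(x_j+x_{j+1})}\,dx_1\cdots dx_n,\qquad a(t)=\sum_{n\text{ odd}}a_n(t). \tag{9}
$$

**Theorem 3.2.** *Let $H>1/2$. The series (9) converges for every $t>0$, and*
$$
m'(t)=\exp\Big(-2\int_0^ta(u)\,du\Big),\qquad H_e(t)=\tfrac12+t\,a(t). \tag{10}
$$
*In particular, $m'$ is completely monotone. For $0\le s\le t$,*
$$
m'(t)\le g(s,t)\le\min\big(1,\,2\sqrt{m'(t)}\big). \tag{11}
$$

**Remark 1.** The information $m$ is thus strictly convex for $H<1/2$ and strictly concave for $H>1/2$. The two theorems also establish the bound $0\le g\le1$, which is used without proof in Lemma 5.4 of [5].

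### 3.2. The parameter $\beta$ is known

**Theorem 3.3.** *We have $H_e(0+)=\min(H,\frac12)$ and $H_e(\infty)=\max(H,\frac12)$.*

*(i) If $H\le3/4$, then $H_e$ is strictly increasing on $(0,\infty)$.*

*(ii) If $H>3/4$, there is $T_1\in(0,\infty)$ such that $H_e$ is strictly increasing on $(0,T_1]$, $H_e(T_1)=H$, and $H_e(t)>H$ for all $t>T_1$.*

The next theorem answers the question of the Introduction.

**Theorem 3.4.** *(i) If $H\le3/4$, then $L'(T)>0$ for all $T>0$. The limit $L(\infty)$ is infinite for $H<3/4$ and equals $32/(9\pi)$ for $H=3/4$.*

*(ii) If $H>3/4$, there is $T_0\in(0,T_1)$ such that $L'>0$ on $(0,T_0)$ and $L'<0$ on $(T_0,\infty)$. Moreover,*
$$
L(T)\sim\ell_HT^{3-4H}\to0,\qquad T\to\infty.
$$

**Remark 2.** For $H>3/4$, the noisier model gathers information strictly faster than the pure model at every time after $T_0$. By [6], this happens exactly when $\xi$ is a semimartingale. Our proof does not use that property, and we know no direct explanation of the coincidence. We also do not prove that $H_e$ has only one local maximum on $(T_1,\infty)$.

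Despite the overshoot of $H_e$, the local convergence rate of the estimator changes monotonically for every $H$.

**Corollary 3.5.** *For all $H\ne1/2$, $\log\operatorname{Var}\tilde\alpha_T$ is a strictly convex function of $\log T$.*

### 3.3. Both drift parameters are unknown

Parametrize (1) by the long-run mean $\mu=\alpha/\beta$ and by $\beta$. Let $\mathcal I$ be the Fisher information matrix on $[0,T]$. The efficient information about $\mu$ is
$$
J(T)=\mathcal I_{\mu\mu}-\mathcal I_{\mu\beta}^2/\mathcal I_{\beta\beta}.
$$
Let $J_H(T)$ be the same quantity in the pure fractional model.

**Theorem 3.6.** *For $H>1/2$,*
$$
J_H(T)-J(T)\sim\beta^2\ell_HT^{3-4H},\qquad T\to\infty.
$$
*In particular, the loss again tends to zero exactly when $H>3/4$.*

## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.1

The quadratic form (2) is the Dirichlet form of $Y$ plus the squared $L^2$ norm. The space $\mathcal D_t$, being the closure of $C_c^\infty(0,t)$, is the form domain of $Y$ killed at its exit time $\tau$ from $(0,t)$; see [10, Section 4.4]. The maximizer in (4) is therefore the $1$-resolvent of the killed process applied to the constant $1$:
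$$
g(s,t)=\mathbf E_s^*\int_0^\tau e^{-u}du=\mathbf P_s^*(\tau>\zeta).
$$
This probability equals $\mathbf P^*(-\underline Y<s<t-\overline Y)$ for all but countably many $s$.

Integrating over $s$ gives $m(t)=\mathbf E^*(t-R)^+$. Since $m$ is smooth, $m'(t)=\mathbf P^*(R\le t)$. The substitution $u=s+\overline Y$ gives
$$
\int_0^tg(s,t)X_s\,ds=\mathbf E^*\Big[\int_{-\underline Y}^{t-\overline Y}X_s\,ds;\ R\le t\Big]=\int_0^t\mathbf E^*\big[X_{u-\overline Y};\ R\le u\big]\,du.
$$
The last integrand is continuous on $(0,\infty)$, and (6) follows.

To prove (7), put $\gamma=1-2H$ and fix $y>0$. Apply Lemma 5.2 to the walk $S_n=Y_{n2^{-j}}$ with $z=\exp(-y2^{-j})$. Then $(1-z)F_z(x)$ is the probability that the values of $Y$ on $2^{-j}\mathbb Z\cap[0,\zeta/y]$ have range at most $x$.

As $j\to\infty$, these ranges increase almost surely to the range of $Y$ on $[0,\zeta/y]$, which has the law of $y^{-1/\gamma}R$. Hence $(1-z)F_z(x)\to m'(xy^{1/\gamma})$. For $x>1$ we obtain
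$$
\log\frac{m'(xy^{1/\gamma})}{m'(y^{1/\gamma})}=\lim_{j\to\infty}2\sum_{n\ge1}e^{-yn2^{-j}}\,\mathbf P^*(\mathcal B_n,\ 1<S_n\le x),
$$
where the events $\mathcal B_n$ are defined in Lemma 5.2.

Each sum is completely monotone in $y$, and pointwise limits preserve this property [17, Chapter 1]. Divide by $\log x$ and let $x\downarrow1$. It follows that $y\mapsto1-2H_e(y^{1/\gamma})$ is completely monotone. By Lemma 5.1, this function tends to $1-2H$ at zero and to $0$ at infinity. Bernstein's theorem gives (7). ∎

### 4.2. Proof of Theorem 3.2

Convergence of (9) is part of Lemma 5.5. By scaling,
$$
g(t\,\cdot,t)=(1+t^{2d}K_1)^{-1}1.
$$
The operator $K_1$ is compact on $C[0,1]$ and has no negative eigenvalue. So this function is smooth in $t>0$ with values in $C[0,1]$, and it tends to $1$ as $t\to0$. By uniqueness, $g(s,t)=g(t-s,t)$.

Fix $t$ and let $r$ be the function in Lemma 5.6. Since $r+K_tr=k$, every $\phi\in C[0,t]$ satisfies
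$$
\phi(0)=(\phi+K_t\phi)(0)-\int_0^tr(s)(\phi+K_t\phi)(s)\,ds. \tag{12}
$$
Take $\phi=g(\cdot,t+\varepsilon)-g(\cdot,t)$ with $\varepsilon>0$. Then
$$
(\phi+K_t\phi)(s)=-\int_t^{t+\varepsilon}k(u-s)g(u,t+\varepsilon)\,du,
$$
and (12) gives
$$
g(0,t+\varepsilon)-g(0,t)=-\int_t^{t+\varepsilon}(k-k*r)(u)\,g(u,t+\varepsilon)\,du.
$$
The function $k-k*r$ is continuous on $(0,\infty)$ and equals $r$ on $(0,t)$. Its value at $t$ is therefore $r(t-)=a(t)$. Hence
$$
\frac d{dt}g(t,t)=-a(t)g(t,t).
$$
In particular $g(t,t)>0$, and (10) follows from $m'(t)=g(t,t)^2$. Since $a$ is the Laplace transform of a positive measure, $\int_0^ta$ is a Bernstein function, and $m'$ is completely monotone.

It remains to prove (11). Taking $\phi=g(\cdot,t)$ in (12) gives $1-\int_0^tr=g(0,t)>0$. Define
$$
\omega(s)=\Big(1-\int_0^sr+\int_{t-s}^tr\Big)\mathbf 1_{[0,t]}(s).
$$
Its distributional derivative is $\delta_0-r$ minus the reflection of $\delta_0-r$ about $t/2$. By Lemma 5.6, the convolution of each of these measures with $\delta_0+k$ vanishes on $(0,t)$. Hence $\omega+K_t\omega$ is constant there, and $g(\cdot,t)=g(0,t)\,\omega$.

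Now $g(0,t)\le\omega\le2$ on $[0,t]$, so $m'(t)\le g\le2\sqrt{m'(t)}$. Finally, $g=1-K_tg\le1$. ∎

### 4.3. Proof of Theorem 3.3

The limits are in Lemma 5.1. For $H<1/2$, strict monotonicity follows from (7).

Let $H>1/2$. A change of variables in (9) gives
$$
t\,a_n(t)=\int_{(0,\infty)^n}\frac{\prod_jw(x_j/t)e^{-x_j}}{\prod_j(x_j+x_{j+1})}\,dx_1\cdots dx_n.
$$
By Lemma 5.3, $|xw'(x)|\le2w(x)$. By Lemma 5.5 and the monotonicity of each $a_n$, the series $\sum na_n$ converges locally uniformly. We may therefore differentiate term by term. In the notation of Lemma 5.7,
$$
(ta_n)'(t)=-\int_0^\infty xw'(x)e^{-tx}\sum_{j=1}^n\varphi_{j-1}(t,x)\varphi_{n-j}(t,x)\,dx.
$$
For odd $n$, the indices $j-1$ and $n-j$ have the same parity. Summing over odd $n$ gives the absolutely convergent formula
$$
H_e'(t)=-\int_0^\infty xw'(x)e^{-tx}(A_0^2+A_1^2)\,dx=\int_0^\infty w'(x)\,\partial_tN(t,x)\,dx. \tag{13}
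$$
If $H\le3/4$, then $w'<0$ by Lemma 5.3, so $H_e'>0$. This proves (i).

Now let $H>3/4$. Then $w'>0$ on $(0,x_0)$ and $w'<0$ on $(x_0,\infty)$ for some $x_0>0$. Integrating (13) gives, for $u>t$,
$$
H_e(t)-H_e(u)=\int_0^\infty w'(x)\big(N(t,x)-N(u,x)\big)\,dx.
$$
Let $u\to\infty$ and use monotone convergence separately on $(0,x_0)$ and $(x_0,\infty)$. The limit over $(x_0,\infty)$ is finite, because $N(t,x)\le A_0(t,x_0)^2$ there and $\int_{x_0}^\infty|w'|=w(x_0)$. The left side converges, so the other limit is also finite. Thus
$$
\Pi(t):=\frac{H_e(t)-H}{N(t,x_0)}=\int_0^\infty w'(x)\,\frac{N(t,x)}{N(t,x_0)}\,dx. \tag{14}
$$

By Lemma 5.7, the ratio in the integrand increases strictly in $t$ for $x<x_0$ and decreases strictly for $x>x_0$. This matches the sign of $w'$, so $\Pi$ is strictly increasing.

By Lemma 5.1, $\Pi$ is negative near zero and positive near infinity. It therefore has a unique zero $T_1$, and $H_e>H$ on $(T_1,\infty)$. On $(0,T_1]$, the function $H-H_e=(-\Pi)\,N(\cdot,x_0)$ is a product of two nonnegative strictly decreasing functions. This proves (ii). ∎

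### 4.4. Proof of Theorem 3.4

Put $\varrho=m'/m_H'$. By (5),
$$
L'=m_H'(1-\varrho),\qquad t(\log\varrho)'=2(H-H_e).
$$
We combine Theorem 3.3 with the limits of $\varrho$ given by Lemma 5.1.

If $H<1/2$, then $\varrho$ decreases strictly from $\varrho(0+)=1$. If $1/2<H\le3/4$, then $\varrho$ increases strictly to $\varrho(\infty)=1$. In both cases $L'>0$.

If $H>3/4$, then $\varrho$ increases strictly from $0$ on $(0,T_1]$ and decreases strictly to $1$ on $[T_1,\infty)$. So $\varrho-1$ has a unique zero $T_0<T_1$, where it changes from negative to positive.

For $H<1/2$, we have $L(T)\ge m_H(T)-T\to\infty$. For $H>1/2$, Lemma 5.1 gives $L(T)\sim\ell_HT^{3-4H}$. Finally, $\kappa_{3/4}=3\sqrt2\,\pi/8$, so $\ell_{3/4}=\pi/\kappa_{3/4}^2=32/(9\pi)$. ∎

### 4.5. Proof of Corollary 3.5

We have $(tm')'=(2-2H_e)m'$, and $tm'(t)\to0$ as $t\to0$. Hence
$$
\frac{tm'(t)}{m(t)}=2-2\bar H(t),\qquad \bar H(t)=\frac1{m(t)}\int_0^tH_e\,dm.
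$$
Since $\bar H'=(H_e-\bar H)m'/m$, it suffices to prove $H_e>\bar H$. This holds at $t$ whenever $H_e$ increases strictly on $(0,t]$.

The remaining case is $H>3/4$ and $t>T_1$. By (15) below, $m(t)/t^{2-2H}=\int(t^{1-2H}+\sigma)^{-1}\nu(d\sigma)$ has a positive derivative. Hence $tm'/m>2-2H$, and $\bar H(t)<H<H_e(t)$. ∎

### 4.6. Proof of Theorem 3.6

By (3), the scores for $\mu$ and $\beta$ are $\beta M_T$ and $\int_0^T(\mu-Q_t)\,dM_t$. Write $X_t=\mu-\mu e^{-\beta t}+U_t$, where $U$ solves (1) with $\alpha=0$, and let $Q^U$ be the process $Q$ built from $U$. Since $Q^U$ is centered,
$$
\mathcal I_{\mu\mu}=\beta^2m(T),\qquad
\mathcal I_{\mu\beta}=\alpha\int_0^Tg(s,T)e^{-\beta s}ds,\qquad
\mathcal I_{\beta\beta}\ge\mathbf E\int_0^T(Q^U_t)^2dm(t).
$$
The same formulas hold in the pure model, with $g_H$ and $m_H$.

In both models, the last random integral divided by $T$ converges in probability to $1/(2\beta)$; see [7] and [2]. Fatou's lemma gives $\liminf\mathcal I_{\beta\beta}/T>0$.

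Also $\mathcal I_{\mu\beta}=O(T^{1/2-H})$ in both models. This follows from (11) and Lemma 5.1 in the mixed case, and from the formula for $g_H$ in the pure case. Therefore
$$
J_H(T)-J(T)=\beta^2L(T)+O(T^{-2H}).
$$
Since $-2H<3-4H$, the result follows from Lemma 5.1. ∎

## 5. Appendix: Auxiliary results

**Lemma 5.1.** *There is a probability measure $\nu$ on $(0,\infty)$ such that*
$$
m(t)=t\int\frac{\nu(d\sigma)}{1+t^{2H-1}\sigma}. \tag{15}
$$
*In particular, $m$ is smooth on $(0,\infty)$.*

*(a) As $t^{2H-1}\to0$, we have $m'(t)\to1$ and*
$$
H_e(t)=\tfrac12+\big(H(2H-1)+o(1)\big)t^{2H-1}.
$$

*(b) As $t^{2H-1}\to\infty$, we have $m'(t)/m_H'(t)\to1$, $L(t)\sim\ell_Ht^{3-4H}$ and*
$$
H_e(t)=H+\Big(\frac{(4H-3)(2H-1)}{4(1-H)}v_H\ell_H+o(1)\Big)t^{1-2H}.
$$

*Proof.* Let $K$ be the positive, injective, self-adjoint operator on $L^2(0,1)$ associated with the closed form $\phi\mapsto\mathbf E(\int_0^1\phi\,dB^H)^2$ on $\mathcal D_1$. Let $\nu$ be its spectral measure for the constant function $1$. Rescaling (4) gives $m(t)=t\langle1,(1+\varepsilon K)^{-1}1\rangle$ with $\varepsilon=t^{2H-1}$, which is (15).

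Lemma 2.3 says that $Kg_H(\cdot,1)=1$. Together with $\mathbf E(B_1^H)^2=1$, this gives
$$
\int\sigma\,d\nu=1,\qquad\int\sigma^{-1}d\nu=1/v_H,\qquad\int\sigma^{-2}d\nu=\ell_H.
$$
Consequently,
$$
t-m(t)=t^{2H}\int\frac{\sigma\,\nu(d\sigma)}{1+\varepsilon\sigma},\qquad
L(t)=t^{3-4H}\int\frac{\sigma^{-2}\nu(d\sigma)}{1+(\varepsilon\sigma)^{-1}}.
$$
By dominated convergence, the first integral tends to $1$ as $\varepsilon\to0$ and the second tends to $\ell_H$ as $\varepsilon\to\infty$. In the same limits, their images under $\varepsilon\partial_\varepsilon$ and $(\varepsilon\partial_\varepsilon)^2$ tend to zero. So, for $j=0,1,2$ and in the respective limits,
$$
(t-m)^{(j)}=(t^{2H})^{(j)}+o(t^{2H-j}),\qquad L^{(j)}=\ell_H(t^{3-4H})^{(j)}+o(t^{3-4H-j}).
$$
Substitution in (5) proves (a) and (b). ∎

**Remark 3.** For $H<1/2$, part (a) gives $\big((\log m')'(T)\big)^2\sim4H^2(1-2H)^2T^{4H-4}$ as $T\to\infty$. The order $T^{-2}$ stated in Lemma 5.2 of [5], following [7], therefore holds only as an upper bound. The upper bound suffices for the argument in [7].

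**Lemma 5.2.** *Let $(S_n)$ be a random walk from $0$ whose steps have a symmetric density. Put $R_n=\max_{j\le n}S_j-\min_{j\le n}S_j$. Let $\mathcal B_n$ be the event that $S_0,\dots,S_n$ has its minimum at time $0$ and its maximum at time $n$. For $0<z<1$ and $x>0$,*
$$
F_z(x):=\sum_{n\ge0}z^n\mathbf P(R_n\le x)=\exp\Big(2\sum_{n\ge1}z^n\mathbf P(\mathcal B_n,\ S_n\le x)\Big).
$$

*Proof.* Ties have probability zero. Set
$$
\Psi(x)=1+\sum_{n\ge1}z^n\mathbf P(0<S_1,\dots,S_n\le x),\qquad
\Lambda(du)=\sum_{n\ge1}z^n\mathbf P(\mathcal B_n,\ S_n\in du).
$$
Cut a path at its minimum and reverse the first piece. By symmetry of the steps, $F_z=\Psi^2$.

Next, cut a path of positive length at both extrema. The two possible orders of the extrema contribute equally. If the middle piece has span $u$, the two outer pieces become, after reversal or reflection, independent walks confined to $(0,u)$. Thus
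$$
F_z(x)=1+2\int_0^x\Psi(u)^2\Lambda(du)=1+2\int_0^xF_z(u)\,\Lambda(du).
$$
Since $\Lambda$ is finite and has no atoms, $F_z(x)=\exp(2\Lambda((0,x]))$. ∎

In the remaining lemmas, $H>1/2$. The next one is where the threshold $3/4$ enters the finite-horizon argument.

**Lemma 5.3.** *We have $w(0+)=\pi^{-1}\sin\pi d$, $w(\infty)=0$ and $|xw'(x)|\le2w(x)$. If $H\le3/4$, then $w'<0$ on $(0,\infty)$. If $H>3/4$, there is $x_0>0$ such that $w'>0$ on $(0,x_0)$ and $w'<0$ on $(x_0,\infty)$.*

*Proof.* Let $\Xi=|\mathsf C|^{-2d}$, where $\mathsf C$ is standard Cauchy. Then $\mathbf E\log\Xi=0$ and $\mathbf E\,\Xi^{-1}=1/\cos\pi d$. The exponent in (8) is $\mathbf E\log(y+\Xi)$, which gives the two limits. Moreover,
$$
\frac{d\log w}{dy}=\mathbf E\frac1{y+\Xi}-\frac{2(y+\cos\pi d)}{(y+\cos\pi d)^2+\sin^2\pi d}.
$$
Both terms lie in $(0,2/y)$, and $x\partial_x=2d\,y\partial_y$. This gives the bound on $xw'$.

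Comparing the reciprocals of the two terms shows that $w'$ has the sign of $-\chi(y)$, where
$$
\chi(y)=\Big(\mathbf E\frac1{y+\Xi}\Big)^{-1}-\frac{y+\cos\pi d}2-\frac{\sin^2\pi d}{2(y+\cos\pi d)}.
$$
By the Cauchy–Schwarz inequality, the first term has derivative at least $1$. Hence $\chi'\ge1/2$. Finally,
$$
\chi(0+)=\frac{\cos2\pi d}{2\cos\pi d},
$$
which is nonnegative exactly when $d\le1/4$. ∎

**Lemma 5.4.** *There is a zero-free holomorphic function $h$ on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, such that*
$$
h(i\lambda)h(-i\lambda)=f(\lambda),\qquad |h(z)|\le C(1+|z|^{-d})\quad(\operatorname{Re}z\ge0).
$$
*The function $\rho(u)=\int_0^\infty e^{-ux}w(x)h(x)^{-1}dx$ is a probability density on $(0,\infty)$, and $\hat\rho=1-1/h$.*

*Proof.* Put
$$
\theta(x)=\arg(1+c_Hx^{-2d}e^{i\pi d})\in(0,\pi d),\qquad
h(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{\theta(x)}{x+z}\,dx\Big).
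$$
Cauchy's formula on a keyhole contour gives
$$
\log(1+c_Hs^{-d})=\frac1\pi\int_0^\infty\frac{2v\,\theta(v)}{v^2+s}\,dv,\qquad s\notin(-\infty,0]. \tag{16}
$$
With $s=-z^2$, this becomes
$$
h(z)h(-z)=1+c_H(-z^2)^{-d},\qquad z\notin\mathbb R. \tag{17}
$$
For $\operatorname{Re}z\ge0$ we have $|x+z|^2\ge x^2+|z|^2$. Since $\theta\le\pi d$ and $\theta(x)=O(x^{-2d})$, it follows that $\log|h(z)|\le d\log^+(1/|z|)+C$.

Next, take $s=\lambda^2$ in (16) and integrate over $\lambda>0$ against $x/(\pi(x^2+\lambda^2))$. This gives $h(x)^2=y^{-1}\exp\mathbf E\log(y+\Xi)$ for $x>0$. By (8) and (17),
$$
\frac1\pi\operatorname{Im}\frac1{h(-x+i0)}=\frac{h(x)}\pi\operatorname{Im}\frac1{1+y^{-1}e^{-i\pi d}}=\frac{w(x)}{h(x)}. \tag{18}
$$

The function $1/h$ maps the upper half-plane into itself, and it increases from $0$ to $1$ on $(0,\infty)$. By the representation of complete Bernstein functions [17, Theorem 6.2],
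$$
\frac1{h(z)}=\int_{(0,\infty)}\frac z{x+z}\,\varpi(dx)
$$
for a probability measure $\varpi$. Stieltjes inversion and (18) give $x\,\varpi(dx)=w(x)h(x)^{-1}dx$. The assertions about $\rho$ follow. ∎

Put $\eta(u)=\int_0^\infty e^{-ux}w(x)\,dx$ and $\eta_t=\eta(t+\cdot)$. Since $w$ is bounded, $\eta_t\in L^2(0,\infty)$ for $t>0$. Let $\mathcal G_t$ be the operator on $L^2(0,\infty)$ with kernel $\eta(t+u+v)$.

**Lemma 5.5.** *For $t>0$ we have $\|\mathcal G_t\|<1$ and $a_n(t)=(\mathcal G_t^{n-1}\eta_t)(0)$. In particular, $a_n(t)\le\|\eta_t\|^2\|\mathcal G_t\|^{n-2}$ for $n\ge2$.*

*Proof.* The tail $\bar\rho(u)=\int_u^\infty\rho$ has Laplace transform $1/(xh(x))$. Hence $\int_0^\infty\eta(u+v)\bar\rho(v)\,dv=\bar\rho(u)$, and Schur's test gives $\|\mathcal G_0\|\le1$.

By Lemma 5.3, there are $b<1$ and $x_1>0$ such that $\pi w\le b$ on $(0,x_1)$. For real $\phi$ with $\|\phi\|=1$, Hilbert's inequality gives $\int_0^\infty\hat\phi^2\le\pi$. Therefore
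$$
0\le\langle\mathcal G_t\phi,\phi\rangle=\int_0^\infty we^{-tx}\hat\phi^2
\le e^{-tx_1}\int_0^\infty w\hat\phi^2+(1-e^{-tx_1})\int_0^{x_1}w\hat\phi^2
\le e^{-tx_1}+(1-e^{-tx_1})b<1.
$$
The formula for $a_n$ follows from Tonelli's theorem. The bound follows from $a_n(t)=\langle\eta_t,\mathcal G_t^{n-2}\eta_t\rangle$. ∎

**Lemma 5.6.** *For each $t>0$, the equation $r+K_tr=k$ on $(0,t)$ has a positive, continuous, integrable solution with $r(t-)=a(t)$.*

*Proof.* Put $q=\sum_{j\ge0}\mathcal G_t^{2j}\eta_t$ and $p=\mathcal G_tq$, so that $q=\eta_t+\mathcal G_tp$. These functions are nonnegative, bounded, continuous and square integrable on $[0,\infty)$, and $q(0)=a(t)$.

Since $1-\hat\rho=1/h$, we have $\eta(u)-\int_0^\infty\rho(v)\eta(u+v)\,dv=\rho(u)$ for $u>0$. Hence, for $u\ge0$,
$$
\begin{aligned}
p(u)-\int_0^\infty\rho(v)p(u+v)\,dv&=\int_0^\infty\rho(t+u+v)q(v)\,dv,\\
q(u)-\int_0^\infty\rho(v)q(u+v)\,dv&=\rho(t+u)+\int_0^\infty\rho(t+u+v)p(v)\,dv.
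\end{aligned} \tag{19}
$$
Extend $\rho,p,q$ by zero to the negative half-line, and define on $\mathbb R$
$$
r(s)=\rho(s)-p(-s)-q(s-t)+\int_0^\infty\rho(s+v)p(v)\,dv+\int_0^\infty\rho(t-s+v)q(v)\,dv.
$$
By (19), $r$ vanishes for $s<0$ and for $s>t$. On $(0,t)$ it is positive, continuous and integrable. The second identity in (19), at $u=0$, gives $r(t-)=q(0)=a(t)$.

Taking Fourier transforms in the definition of $r$, we get for $z=i\lambda$
$$
f(\lambda)\big(1-\hat r(z)\big)=h(-z)\big(1+\hat p(-z)\big)+e^{-tz}h(z)\hat q(z).
$$
Let $\phi\in C_c^\infty(0,t)$ and $\phi_1=\phi(t-\cdot)$. Parseval's formula gives
$$
\int_0^t(k-r-K_tr)\phi\,ds=\frac1{2\pi}\int_{\mathbb R}\big[h\hat\phi\,(1+\hat p)+h\hat\phi_1\hat q\big](i\lambda)\,d\lambda.
$$
By Lemma 5.4 and $d<1/2$, the functions $h\hat\phi$ and $h\hat\phi_1$ belong to both Hardy spaces $\mathbb H^1$ and $\mathbb H^2$ of the right half-plane. Also $\hat p,\hat q\in\mathbb H^2$. The bracket therefore belongs to $\mathbb H^1$, and its integral vanishes. ∎

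Finally, put $\varphi_0=1$ and
$$
\varphi_n(t,x)=\int_{(0,\infty)^n}\frac{\prod_{j=1}^nw(x_j)e^{-tx_j}}{(x+x_1)(x_1+x_2)\cdots(x_{n-1}+x_n)}\,dx_1\cdots dx_n.
$$
For $n\ge1$, $\varphi_n(t,\cdot)$ is the Laplace transform of $\mathcal G_t^{n-1}\eta_t$. By Lemma 5.5, the sums
$$
A_0=\sum_{n\text{ even}}\varphi_n,\qquad A_1=\sum_{n\text{ odd}}\varphi_n
$$
are finite for $t,x>0$. They are nonincreasing in each variable.

**Lemma 5.7.** *The function $N(t,x)=e^{-tx}(A_0^2-A_1^2)$ is positive, tends to zero as $t\to\infty$, and satisfies*
$$
\partial_tN=-xe^{-tx}(A_0^2+A_1^2).
$$
*For $0<x<y$, the ratio $N(t,x)/N(t,y)$ is strictly increasing in $t$.*

*Proof.* As functions of $t$, the sums are Laplace transforms of positive measures, so they may be differentiated term by term. Applying $-\partial_t$ to $\varphi_n$ inserts the factor $x_1+\dots+x_n$. Write this factor as
$$
\begin{cases}
(x_1+x_2)+(x_3+x_4)+\dots+(x_{n-1}+x_n),& n\text{ even},\\
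-x+(x+x_1)+(x_2+x_3)+\dots+(x_{n-1}+x_n),& n\text{ odd}.
\end{cases}
$$
Each pair cancels one denominator and splits the integral into $\varphi_j\,a_{n-j}$ with $n-j$ odd. Summing over $n$ gives
$$
\partial_tA_0=-aA_1,\qquad\partial_tA_1=xA_1-aA_0.
$$
The formula for $\partial_tN$ follows. Since $A_0$ and $A_1$ are nonincreasing in $t$, we have $N\to0$ as $t\to\infty$. As $N$ is strictly decreasing in $t$, it is positive.

The functions $\psi_\pm=e^{-tx/2}(A_0\pm A_1)$ are therefore positive. They tend to zero as $t\to\infty$ and satisfy
$$
N=\psi_+\psi_-,\qquad\partial_t\psi_\pm=\mp a\psi_\pm-\frac x2\psi_\mp.
$$
For $x<y$, put
$$
\Delta_\pm(t)=y\,\psi_\mp(t,y)\psi_\pm(t,x)-x\,\psi_\mp(t,x)\psi_\pm(t,y).
$$
Then
$$
\Delta_\pm'(t)=-\tfrac12(y^2-x^2)\,\psi_\pm(t,x)\psi_\pm(t,y)<0,\qquad\Delta_\pm(\infty)=0.
$$
Hence $\Delta_\pm>0$, so both $x\psi_-/\psi_+$ and $x\psi_+/\psi_-$ increase strictly in $x$. It follows that
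$$
\partial_t\log N=-\frac12\Big(\frac{x\psi_-}{\psi_+}+\frac{x\psi_+}{\psi_-}\Big)
$$
decreases strictly in $x$, which proves the last assertion. ∎
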